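# Approximating Escape Sensing Games: Beating 1 − 1/e for the Sensors, and NP-Hardness of Every Constant Factor for the Targets' Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an Escape Sensing Game, a blue player orders targets that pass through a channel, and a red player captures them with sensors that must recharge after each use. Optimal play is NP-hard for both players. We study how well they can approximate their objective, the total value of the sensed targets, in polynomial time. The red player's problem is a case of weighted interval scheduling with machine eligibility, for which the best known ratio was $1-1/e$. We give a deterministic $(2/3-\varepsilon)$-approximation for arbitrary target values. When values and recharging times may depend on both the target and the sensor, we give a randomized $0.64$-approximation, which beats $1-1/e$ for intervals of arbitrary lengths. In contrast, unless P = NP, the blue player cannot approximate its minimum loss within any constant factor when the recharging time is part of the input. This holds even for unit values, whether or not the sensors coordinate.

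## 1 Introduction

Computational game theory for security mostly asks where a defender should place scarce protective resources [25]. Boehmer, Han, Xu and Tambe [4] asked instead what a defender can achieve by arranging the targets themselves. In their *Escape Sensing Games* (ESGs), `Blue` chooses the order in which targets, such as the ships of a convoy, cross a channel. `Red` observes this order and assigns sensors to targets. Each sensor can sense only certain targets and must recharge after every use.

Boehmer et al. proved that both players face NP-hard problems. They developed exact methods that take exponential time in the worst case, and heuristics that they evaluated in experiments. This leaves open what either player can *guarantee* in polynomial time.

There is an obstacle on each side. For `Red`, solving a linear program and letting the sensors randomize independently gives the ratio $1-1/e$ [2, 14]. To our knowledge this has been the best ratio for the underlying weighted scheduling problem since 2003, even for intervals of equal length. For `Blue`, the task is to group targets that expose few sensors. This resembles Minimum $k$-Union, whose strong hardness results rest on conjectures beyond P ≠ NP [8].

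### 1.1 Our Contribution

We overcome both obstacles. All ratios refer to the total value of the sensed targets, which is `Red`'s gain and `Blue`'s loss.

For `Red`, we prove that local search with exchanges of constant size achieves $2/3-\varepsilon$ in every ESG, with arbitrary target values (Theorem 2). We then allow values and recharging times to depend on both the target and the sensor. This model contains weighted interval scheduling with machine eligibility in full generality. We round its natural linear program with expected ratio $0.64>1-1/e$, and with ratio close to $1$ if all variables are small (Theorem 3). An approximation scheme is impossible unless P = NP (Proposition 1).

For `Blue`, we prove that every constant factor is NP-hard to achieve when the recharging time $\tau$ is part of the input, even with unit values (Theorem 7). So the two players' problems, although both NP-hard, differ qualitatively. We complement this with a $2(1+\ln(\tau+1))$-approximation for every fixed $\tau$, and an $O(n^{1/4+\varepsilon})$-approximation for $n$ targets of unit value (Proposition 8). Section 5 transfers the unit-value results for `Blue` to non-coordinated sensors.

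## 2 Escape Sensing Games: The Model

We use the model of [4]. An ESG consists of

1. targets $t_1,\dots,t_n$ with positive rational values $v_1,\dots,v_n$,
2. sensors $s_1,\dots,s_k$ and a recharging time $\tau\in\mathbb N$ (the case $\tau=\infty$ is the same as $\tau=n$), and
3. a matrix $D\in\{0,1\}^{n\times k}$, where $D_{ij}=1$ means that $s_j$ can sense $t_i$.

`Blue` chooses an ordering $\sigma$ of the targets. `Red` then chooses a *plan*, which is a set of *pairs* $(i,j)$ with $D_{ij}=1$. Two distinct pairs *clash* if they have the same sensor and the positions of their targets differ by at most $\tau$. A plan is *valid* if no two of its pairs clash or share a target. Its value is the total value of its targets.

**Objectives and equilibrium.** Let $c(\sigma)$ be the maximum value of a valid plan for $\sigma$, and let $c^*=\min_\sigma c(\sigma)$. Best Red Response asks for a valid plan of value $c(\sigma)$. Blue Leader Stackelberg Equilibrium asks for an ordering with $c(\sigma)=c^*$. A $\rho$-approximation for `Red` returns a valid plan of value at least $\rho\,c(\sigma)$. A $\rho$-approximation for `Blue` returns an ordering with $c(\sigma)\le\rho\,c^*$.

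In [4], payoffs are expressed through the value of the unsensed targets. The optimal strategies are the same, but approximation ratios do not transfer between the two measures.

**Heterogeneous sensors.** When studying `Red`, we assume that the ordering is $t_1,\dots,t_n$. In the *heterogeneous* version of Best Red Response, sensor $s_j$ earns $v_{ij}\ge0$ by sensing $t_i$, and it then cannot sense $t_{i+1},\dots,t_{i+\tau_{ij}}$. ESGs are the case $v_{ij}=v_i$ and $\tau_{ij}=\tau$.

We write $[q]=\{1,\dots,q\}$, $x^+=\max(x,0)$ and $H_m=\sum_{i\le m}1/i$.

## 3 Related Work

**Scheduling.** Scheduling fixed intervals on eligible machines goes back to Arkin and Silverberg [1]. Bhatia et al. [2] obtained the ratio $1-1/e$, which also follows from the separable assignment framework of Fleischer et al. [14]. Recent improvements for throughput maximization [3, 7] concern unweighted jobs with time windows on identical machines, so they do not apply here.

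**Local search.** In an ESG, a pair conflicts with at most three pairs of a valid plan. For *unit* values, known analyses of local search therefore give $2/3-\varepsilon$ in polynomial time [15] and $3/4-\varepsilon$ in quasi-polynomial time [10, 23]. The known guarantees for general weights with three conflicts are below $1-1/e$ [24]. Our algorithm is the usual local search, and our analysis is a weighted counterpart of the layering argument of Hurkens and Schrijver [15]. It exploits that weights belong to targets.

**Online matching and rounding.** If `Red` learns the targets one at a time, it faces online matching with reusable resources [11]. For a common recharging time and values that depend only on the sensor, Cheng [6] attains $1-1/e$ against the linear program that we use. No online algorithm has a better ratio for all $\tau$ [16].

For resources that never return, Naor, Srinivasan and Wajc [18] round fractional matchings online with ratio $0.652$. Braverman et al. [5] apply pivotal sampling [22] in order of value, with proposal probabilities as in [19]. Our rounding procedure follows this design. The analyses in [5, 18] rely on negative correlation between resources, which recharging can destroy. We replace it by a martingale variance bound. Martingales were used to round solutions with small variables by Blikstad et al. [21]. Exploiting the slack of independent rounding on large variables goes back to Feige and Vondrák [13].

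## 4 The Approximability of Escape Sensing Games

We treat `Red` first and `Blue` second. In each case we start with hardness and then give algorithms.

### 4.1 Approximating `Red`'s Best Response Strategy

A gadget in the style of Lenstra, Shmoys and Tardos [17] rules out an approximation scheme.

**Proposition 1.** *There is a constant $\rho<1$ such that Best Red Response has no polynomial-time $\rho$-approximation unless P = NP, even for unit values.*

*Proof.* Petrank [20] proved that the following is NP-hard for some constants $B$ and $\delta>0$. We are given disjoint sets $X,Y,Z$ of size $\ell$ and $m$ triples from $X\times Y\times Z$, with each element in at most $B$ triples. We must distinguish instances with $\ell$ disjoint triples from instances with at most $(1-\delta)\ell$ disjoint triples. We may assume that every element lies in a triple, so $\ell\le m\le B\ell$.

Create one target for each element of $X\cup Z$. For each $y\in Y$ lying in $d_y$ triples, create $d_y-1$ targets, called copies of $y$. Each triple $(x,y,z)$ gets a sensor that can sense $x$, $z$ and the copies of $y$. Place $X$ within positions $[1,m]$, the copies within $[2m+1,3m]$, and $Z$ within $[4m+1,5m]$. Fill the other positions with targets that no sensor can sense, and set $\tau=3m$. A sensor can then sense two targets only if they are its $x$ and its $z$, and it can never sense three.

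Given $\ell$ disjoint triples, their sensors sense $X\cup Z$ and the other sensors sense all copies. This gives value $m+\ell$.

Conversely, take a valid plan of value $m+\ell-u$. At least $\ell-u$ sensors sense two targets, and their triples are disjoint on $X\cup Z$. If $u_y$ copies of $y$ are unsensed, then at most $u_y+1$ of these triples contain $y$. Since $\sum_y u_y\le u$, there are at least $\ell-2u$ disjoint triples. In a no-instance, therefore, $u\ge\delta\ell/2\ge\delta(m+\ell)/(2B+2)$. ∎

#### 4.1.1 Local Search

**Theorem 2.** *For every fixed $\varepsilon>0$, Best Red Response in ESGs with arbitrary target values has a deterministic polynomial-time $(2/3-\varepsilon)$-approximation.*

*Proof.* Assume $\varepsilon<2/3$, and let $K=\lceil2/\varepsilon\rceil$ and $h=3K(2K)^K$.

**Algorithm.** Let $v_{\max}$ be the largest value of a target that some sensor can sense. Give pair $(i,j)$ the weight $w(i,j)=\lfloor nKv_i/v_{\max}\rfloor$. For the current plan $A$ and a valid plan $X$, let $N(X)$ be the set of pairs of $A$ that clash or share a target with a pair of $X$.

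Start with $A=\emptyset$. While some valid plan $X$ satisfies $|X|\le h$ and $w(X)>w(N(X))$, replace $A$ by $(A\setminus N(X))\cup X$. The plan stays valid. There are at most $n^2K$ iterations, each taking time $(nk)^{O(h)}$.

Let $A$ be the output and $O$ an optimal plan. We will prove
$$w(A)\ge\tfrac23\,(1-1/K)^2\,w(O).\tag{1}$$
Rounding the values costs $O$ at most $v_{\max}/K\le c(\sigma)/K$. Hence (1) gives the ratio $\frac23(1-1/K)^3\ge\frac23-\varepsilon$.

If $X\subseteq O\setminus A$, then $N(X)\subseteq A\setminus O$. To prove (1), we may thus delete the common pairs and assume $A\cap O=\emptyset$. We use only that
$$w(X)\le w(N(X))\quad\text{for all }X\subseteq O\text{ with }|X|\le h.\tag{2}$$

**Segments.** Let $Q$ be the set of pairs of $O$ whose target also occurs in $A$, and let $P=O\setminus Q$. Every $q\in Q$ has a *twin* in $A$ with the same target, the same weight and a different sensor. In particular, $w(Q)\le w(A)$.

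Consider the bipartite graph of clashes between $A$ and $O$. Among any three pairs of a valid plan on one sensor, two are more than $2\tau$ positions apart. So the graph has maximum degree two. For the same reason, two pairs of $O$ with a common neighbor are consecutive among the pairs of $O$ on their sensor.

On each sensor, number the pairs of $P$ by position. Delete the residue class modulo $K$ of least total weight, and call the remainder $P'$. Then $w(P')\ge(1-1/K)w(P)$.

A *segment* is a connected component of the clash graph induced on $A\cup P'$. It lies on a single sensor. Its pairs from $P'$ have consecutive numbers, so there are at most $K-1$ of them. Since each has degree at most two, the segment contains at most $K$ pairs of $A$. Define the *budget* of a segment $C$ as
$$b(C)=w(C\cap A)-w(C\cap P').$$
Applying (2) to $C\cap P'$ shows $b(C)\ge0$. The total budget is $\beta=w(A)-w(P')$.

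For $q\in Q$, let $\mathrm{home}(q)$ be the segment containing its twin. Let $\mathrm{blk}(q)$ be the set of segments containing a pair that clashes with $q$. We need three facts.

- We have $|\mathrm{blk}(q)|\le2$. Also $\mathrm{home}(q)\notin\mathrm{blk}(q)$, since the twin uses another sensor.
- Each segment is the home of at most $K$ pairs.
- Each segment lies in $\mathrm{blk}(q)$ for at most two pairs $q$. Indeed, in a graph of maximum degree two, at most two edges leave a connected set.

**Residual budgets.** Our goal is to show that $w(Q)$ is at most about $2\beta$. Think of $q$ as charging its weight first to the segments in $\mathrm{blk}(q)$ and the rest to its home. Formally, set $\rho_0(C)=b(C)$ and
$$\rho_{d+1}(C)=b(C)-\sum_{q:\ \mathrm{home}(q)=C}\Big(w(q)-\sum_{C'\in\mathrm{blk}(q)}\rho_d(C')\Big)^{+}.\tag{3}$$

**Claim.** *For every segment $C_0$ and every $d\le K$, we have $\rho_d(C_0)\ge0$.*

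*Proof of the claim.* For each $q\in Q$, draw an arc from $\mathrm{home}(q)$ to each segment in $\mathrm{blk}(q)$. Out-degrees are at most $2K$. Let $F$ be the set of pairs of $Q$ whose home is at distance at most $K-1$ from $C_0$. Then $|F|\le K\sum_{i<K}(2K)^i\le(2K)^K$.

For $F'\subseteq F$, let $\Gamma(F')$ consist of the segments in $\{\mathrm{home}(q)\}\cup\mathrm{blk}(q)$ over all $q\in F'$. Let $X$ consist of $F'$ and all pairs of $P'$ in these segments. Then $|X|\le3K|F'|\le h$, and every pair of $N(X)$ lies in a segment of $\Gamma(F')$. So (2) gives
$$w(F')\le\sum_{C\in\Gamma(F')}b(C).$$
This is Hall's condition for a transportation problem. By the max-flow min-cut theorem, there are numbers $y(q,C)\ge0$, for $q\in F$ and $C\in\Gamma(\{q\})$, with
$$\sum_Cy(q,C)=w(q)\qquad\text{and}\qquad\sum_qy(q,C)\le b(C).$$
Put $r(C)=b(C)-\sum_{q\in F:\,\mathrm{home}(q)=C}y(q,C)$. Then $r(C)\ge0$. Moreover, $y(q,C')\le r(C')$ whenever $C'\in\mathrm{blk}(q)$, because $C'$ is not the home of $q$.

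We show by induction on $d\le K$ that $r(C)\le\rho_d(C)$ for all $C$ at distance at most $K-d$ from $C_0$. The case $d=0$ is immediate. Now let $C$ be at distance at most $K-d-1$. Every $q$ with home $C$ lies in $F$, and the segments in $\mathrm{blk}(q)$ are at distance at most $K-d$. Hence
$$y(q,C)\ge\Big(w(q)-\sum_{C'\in\mathrm{blk}(q)}\rho_d(C')\Big)^+.$$
Summing over these $q$ gives $r(C)\le\rho_{d+1}(C)$. Taking $C=C_0$ proves the claim. ∎

**Summation.** Let $R_d=\sum_C\rho_d(C)$. Then $R_0=\beta$, and $0\le R_d\le\beta$ for $d\le K$. Sum (3) over all segments. Each segment lies in at most two sets $\mathrm{blk}(q)$, so the claim gives $\beta-R_{d+1}\ge w(Q)-2R_d$ for $d<K$. Therefore
$$w(Q)\le2\beta+(R_d-R_{d+1}).$$
Averaging over $d=0,\dots,K-1$ yields $w(Q)\le(2+1/K)\beta$. Using $\beta=w(A)-w(P')$ and $w(Q)\le w(A)$, we obtain
$$(1-1/K)\,w(O)\le w(P')+w(Q)\le w(A)+\frac{K+1}{2K+1}\,w(Q)\le\frac{3K+2}{2K+1}\,w(A).$$
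Since $\frac{2K+1}{3K+2}\ge\frac23(1-1/K)$, inequality (1) follows. ∎

#### 4.1.2 Linear Programming

With heterogeneous recharging times, one pair can clash with arbitrarily many pairs of a valid plan, and the preceding analysis fails. We turn to rounding. Let
$$B(i,j)=\{i'<i:\ i\le i'+\tau_{i'j}\}$$
index the earlier targets that would keep $s_j$ busy when $t_i$ passes. Consider the linear program
$$\max\sum_{i,j}v_{ij}x_{ij}\quad\text{s.t.}\quad\sum_{j'}x_{ij'}\le1,\quad x_{ij}+\sum_{i'\in B(i,j)}x_{i'j}\le1,\quad0\le x_{ij}\le D_{ij}\quad\forall i,j.\tag{LP}$$
If $i'<i''$ both lie in $B(i,j)\cup\{i\}$, then $i'\in B(i'',j)$. So every valid plan is feasible. For ESGs, (LP) is the relaxation of the integer program in [4].

**Theorem 3.** *Let $x$ be feasible for (LP) in a heterogeneous instance of Best Red Response. In randomized polynomial time, one can compute a valid plan of expected value at least*

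1. *$0.64\sum_{i,j}v_{ij}x_{ij}$ in general, and*
2. *$(1-\frac32\eta^{1/3})\sum_{i,j}v_{ij}x_{ij}$ if all $x_{ij}\le\eta$, where $0<\eta<1$.*

*In particular, weighted interval scheduling with machine eligibility has a randomized $0.64$-approximation.*

For the last statement, sort the jobs by start time and treat them as targets. The later jobs that overlap a given job directly follow it in this order, and their number is its recharging time.

We use *pivotal sampling* [22] to round a vector $z\in[0,1]^k$ to $Z\in\{0,1\}^k$. While at least two coordinates are fractional, take the first two. The points of $[0,1]^2$ with the same sum as these two coordinates form a line segment. Move them to one of its endpoints, with the probabilities that preserve their expectations. This makes at least one of them integral. If a single fractional coordinate remains at the end, round it while preserving its expectation.

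**Lemma 4.** *Pivotal sampling satisfies $\mathbb E Z=z$ and the following.*

1. *For every $l$, $\Pr[Z_j=1\text{ for some }j\le l]=\min(1,\sum_{j\le l}z_j)$.*
2. *For all reals $a_j$, $\mathbb E\big(\sum_ja_j(Z_j-z_j)\big)^2\le2\sum_ja_j^2\,\mathbb E(Z_j-z_j)^2$.*

*Proof.* The vector evolves as a martingale, so $\mathbb EZ=z$.

For the first statement, stop as soon as $[l]$ contains at most one fractional coordinate. All steps so far acted inside $[l]$ and preserved $s=\sum_{j\le l}z_j$. If $s\ge1$, some coordinate in $[l]$ now equals $1$. Otherwise one coordinate equals $s$ and the others equal $0$, and that coordinate ends at $1$ with probability $s$.

For the second statement, each increment $\Delta$ has at most two nonzero coordinates, so $(\sum_ja_j\Delta_j)^2\le2\sum_ja_j^2\Delta_j^2$. Take expectations and sum over the steps, using the orthogonality of martingale increments on both sides. ∎

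**The rounding procedure.** Fix $\alpha\in(0,1]$ and define
$$\pi_{ij}=1-\alpha\sum_{i'\in B(i,j)}x_{i'j}\ \ge\ 1-\alpha+\alpha x_{ij},\qquad p_{ij}=\frac{\alpha x_{ij}}{\pi_{ij}}\in[0,1],$$
with $p_{ij}=0$ if $x_{ij}=0$. We process the targets in order. The indicator $X_{ij}$ records whether $s_j$ *fires* at $t_i$, and
$$F_{ij}=1-\sum_{i'\in B(i,j)}X_{i'j}$$
records whether $s_j$ is free when $t_i$ passes. Given the past, we round the vector $(p_{ij}F_{ij})_j$ to $(X_{ij})_j$. A run uses one of two rules throughout.

- The *independent rule* rounds the coordinates independently.
- The *pivotal rule* applies pivotal sampling, with the sensors sorted by decreasing $v_{ij}$.

Target $t_i$ is assigned to the firing sensor with the largest $v_{ij}$, if there is one. The other firing sensors are treated as recharging too.

By induction, only free sensors fire and $F_{ij}\in\{0,1\}$, so the plan is valid. Induction also gives $\mathbb EF_{ij}=\pi_{ij}$ and $\mathbb EX_{ij}=\alpha x_{ij}$.

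Under the pivotal rule, the sensors depend on each other through the entire history. The next lemma shows that this at most doubles variances, however long the history is.

**Lemma 5.** *Under the pivotal rule, for every $i$ and all reals $a_j$,*
$$\operatorname{Var}\Big(\sum_ja_jF_{ij}\Big)\le2\sum_ja_j^2\,\pi_{ij}(1-\pi_{ij}).$$

*Proof.* Let $M_{ij}=X_{ij}-p_{ij}F_{ij}$. This variable has mean zero given the history before $t_i$. Hence $\mathbb E[M_{ij}M_{i'j'}]=0$ whenever $i\ne i'$. By the definitions,
$$F_{ij}-\pi_{ij}=-\sum_{i'\in B(i,j)}\big(p_{i'j}(F_{i'j}-\pi_{i'j})+M_{i'j}\big).$$
This recursion has deterministic coefficients and involves only sensor $s_j$. Unrolling it for our fixed $i$ gives deterministic reals $\lambda_{i'j}$ with $F_{ij}-\pi_{ij}=\sum_{i'<i}\lambda_{i'j}M_{i'j}$. Now apply Lemma 4(2) at each step $i'$, conditionally on the past:
$$\operatorname{Var}\Big(\sum_ja_jF_{ij}\Big)=\sum_{i'<i}\mathbb E\Big(\sum_ja_j\lambda_{i'j}M_{i'j}\Big)^2\le2\sum_ja_j^2\sum_{i'<i}\lambda_{i'j}^2\,\mathbb EM_{i'j}^2=2\sum_ja_j^2\operatorname{Var}F_{ij}.$$
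Finally, $\operatorname{Var}F_{ij}=\pi_{ij}(1-\pi_{ij})$. ∎

*Proof of Theorem 3.* Fix a target $t_i$. Number the sensors in the order used by the pivotal rule, so that $v_{i1}\ge\dots\ge v_{ik}$, and put $v_{i,k+1}=0$. The value earned from $t_i$ is
$$\sum_{l=1}^k(v_{il}-v_{i,l+1})\cdot\mathbf 1[\text{some }s_j\text{ with }j\le l\text{ fires at }t_i].$$
Fix $l$, call the event in brackets $\mathcal E$, and put $m=\sum_{j\le l}x_{ij}\le1$. To prove a ratio $\rho$, it suffices to show $\Pr[\mathcal E]\ge\rho m$. Assume $m>0$, and let $u_j=x_{ij}/m$ for $j\le l$ and $\theta=\sum_{j\le l}u_j^2$. We show that the independent rule does well when $\theta$ is large and the pivotal rule does well when $\theta$ is small.

**The independent rule with $\alpha=1$.** The sensors evolve independently. The function $t\mapsto\prod_j(1-tu_j)$ is convex on $[0,1]$, so
$$\Pr[\mathcal E]=1-\prod_j(1-mu_j)\ge m\Big(1-\prod_j(1-u_j)\Big).$$
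Jensen's inequality gives $\sum_ju_j^{d+1}\ge\theta^d$ for $d\ge1$. Since $d+1\le d\,2^d$,
$$-\ln\prod_j(1-u_j)\ge1+\sum_{d\ge1}\frac{\theta^d}{d+1}\ge1+\sum_{d\ge1}\frac{(\theta/2)^d}{d}=1-\ln(1-\theta/2),$$
where the left side may be infinite. Thus
$$\Pr[\mathcal E]\ge m\Big(1-\frac1e+\frac{\theta}{2e}\Big).\tag{4}$$

**The pivotal rule with $\alpha<1$.** Let $R=\sum_{j\le l}p_{ij}F_{ij}$. Then $\mathbb ER=\alpha m$, and Lemma 4(1) gives $\Pr[\mathcal E]=\mathbb E\min(1,R)$. By Lemma 5 and $\pi_{ij}\ge1-\alpha$,
$$\operatorname{Var}R\le2\sum_{j\le l}\alpha^2x_{ij}^2\,\frac{1-\pi_{ij}}{\pi_{ij}}\le\frac{2\alpha^3}{1-\alpha}\,m^2\theta.\tag{5}$$
Take $\alpha=3/4$. Then $R/m$ has mean $3/4$ and variance at most $27\theta/8$. We have $\min(1,R)\ge m\min(1,R/m)$. Also, for every real $r$,
$$\min(1,r)\ge r-\tfrac12\big(r-\tfrac12\big)^2=1-\tfrac12\big(r-\tfrac32\big)^2.$$
It follows that
$$\Pr[\mathcal E]\ge m\Big(\frac34-\frac12\Big(\frac1{16}+\frac{27\theta}{8}\Big)\Big)=m\Big(\frac{23}{32}-\frac{27\theta}{16}\Big).\tag{6}$$

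**Part 1.** With probability $29/32$, run the independent rule with $\alpha=1$. Otherwise, run the pivotal rule with $\alpha=3/4$. In the resulting combination of (4) and (6), the coefficient of $\theta$ is positive, because $29/(2e)>5.3>81/16$. Therefore
$$\frac{\Pr[\mathcal E]}{m}\ge\frac{29}{32}\Big(1-\frac1e\Big)+\frac3{32}\cdot\frac{23}{32}>0.6402.$$

**Part 2.** Run the pivotal rule with $\alpha=1-\eta^{1/3}$. For $\mu=\alpha m$ and every real $r$, we have $(r-1)^+\le(r-\mu)^2/(4(1-\mu))$. Since $\mu\le\alpha$ and $m^2\theta\le\eta m$, inequality (5) gives
$$\Pr[\mathcal E]\ge\alpha m-\frac{\operatorname{Var}R}{4(1-\alpha)}\ge m\Big(\alpha-\frac{\eta}{2(1-\alpha)^2}\Big)=m\Big(1-\tfrac32\eta^{1/3}\Big).\qquad∎$$

### 4.2 Approximating the Stackelberg Equilibrium

Let $L=\tau+1$. For a set $U$ of targets, let $\mathrm{rk}(U)$ be the maximum total value of targets in $U$ that can be matched to distinct sensors able to sense them. This number is computable in polynomial time. Up to a factor of two, `Blue`'s problem is a partition problem.

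**Lemma 6.** *Let $\sigma$ list disjoint sets $U_1,\dots,U_m$ of targets one after another, each of size at most $L$.*

1. *We have $c(\sigma)\le\sum_a\mathrm{rk}(U_a)$.*
2. *If all sets except possibly the last have size exactly $L$, then $\sum_a\mathrm{rk}(U_a)\le2c(\sigma)$.*

*Proof.* A valid plan uses each sensor at most once in each $U_a$, which proves the first part. For the second part, optimal matchings of the odd-numbered sets together form a valid plan, and so do those of the even-numbered sets. ∎

**Theorem 7.** *Unless P = NP, Blue Leader Stackelberg Equilibrium with $\tau$ as part of the input has no polynomial-time $\rho$-approximation for any constant $\rho$. This holds even for unit values.*

*Proof.* Dinur, Guruswami, Khot and Regev [12] proved that, for every $r\ge3$ and $\varepsilon>0$, it is NP-hard to approximate minimum vertex cover in $r$-uniform hypergraphs within $r-1-\varepsilon$. We turn a $\rho$-approximation for `Blue` into a $16\rho$-approximation for this problem, for every fixed $r$. Choosing $r>16\rho+2$ then proves the theorem.

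**Construction.** Let $(V,E)$ be an $r$-uniform hypergraph with $E\neq\emptyset$. Let $1/p$ be the smallest power of two that is at least $2^{r+4}|V||E|$, and set
$$G=4^{r+2}p^{-r},\qquad q=2^{r+2}G^2.$$
Let $\mathbb F$ be the smallest field of characteristic two with at least $|V|q$ elements. Identify $V\times[q]$ with a subset of $\mathbb F$, and fix $\mathbb F_0\subseteq\mathbb F$ of size $p|\mathbb F|$.

The sensors are the polynomials $\omega$ over $\mathbb F$ of degree less than $2r$. Their number is $k=|\mathbb F|^{2r}$. For $(v,a)\in V\times[q]$, let $\xi_{v,a}(\omega)=1$ if the value of $\omega$ at $(v,a)$ lies in $\mathbb F_0$, and let $\xi_{v,a}(\omega)=0$ otherwise. For a uniformly random sensor, these variables have mean $p$, and any $2r$ of them are independent.

For every edge $e\in E$ and every $z\in[q]^e$, create $k$ unit-value targets of *type* $(e,z)$. Sensor $\omega$ can sense them if and only if $\xi_{v,z_v}(\omega)=1$ for all $v\in e$. Choose $\tau$ so that $L=k|E|q^{r-1}$. There are exactly $qL$ targets, and the instance has polynomial size for fixed $r$.

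**Forward direction.** Let $W$ be a vertex cover, and choose $v(e)\in e\cap W$ for each edge $e$. For $(v,a)\in W\times[q]$, form a group from the targets whose type $(e,z)$ satisfies $v(e)=v$ and $z_v=a$. The group has size at most $L$, and only the $pk$ sensors with $\xi_{v,a}=1$ can sense any of its members. The groups partition the targets, so Lemma 6(1) gives
$$c^*\le|W|\cdot pqk.\tag{7}$$

**Backward direction.** Given an ordering $\sigma$, we compute in polynomial time a vertex cover of size at most $16\,c(\sigma)/(pqk)$. Together with (7), this completes the proof.

Cut $\sigma$ into $q$ consecutive *blocks* of size $L$. For each block $U$, Kőnig's theorem gives a set $Z_U$ of sensors and a set of *stray* targets, of combined size $\mathrm{rk}(U)\le k$, such that every other target of $U$ can be sensed only by sensors in $Z_U$. Put $\zeta_U=|Z_U|/k$ and $\zeta=\sum_U\zeta_U$. By Lemma 6(2), $\zeta\le2c(\sigma)/k$.

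If $\zeta>2|V|pq$, then $|V|<c(\sigma)/(pqk)$ and we output $V$. So assume $\zeta\le2|V|pq$.

We decode each $Z_U$ through an orthogonal expansion. An *assignment* is a pair $(S,z)$ with $S\subseteq V$, $1\le|S|\le r$ and $z\in[q]^S$. With expectations over a uniformly random sensor, define
$$\chi_{S,z}=\prod_{v\in S}\Big(\frac{\xi_{v,z_v}}{p}-1\Big),\qquad\beta_U(S,z)=\mathbb E[\mathbf 1_{Z_U}\,\chi_{S,z}].$$
By $2r$-wise independence, the functions $\chi_{S,z}$ are pairwise orthogonal and satisfy $\mathbb E\chi_{S,z}^2\le p^{-|S|}$. Bessel's inequality gives
$$\sum_{(S,z)}p^{|S|}\beta_U(S,z)^2\le\zeta_U\le1.\tag{8}$$

Call an assignment *large* for $U$ if $|\beta_U(S,z)|\ge2^{-r-2}$. Say that $U$ *marks* $(v,a)$ if $\beta_U(\{v\},a)\ge1/2$. By (8), at most $G$ assignments are large for $U$, and $U$ marks at most $4\zeta_U/p$ pairs.

We output the set $W$ of vertices $v$ for which at least $q/2$ of the pairs $(v,a)$ are marked by some block. Then
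$$|W|\le\frac{8\zeta}{pq}\le\frac{16\,c(\sigma)}{pqk}.$$

It remains to show that $W$ is a vertex cover. Suppose that an edge $e$ is disjoint from $W$. Call a type $(e,z)$ *unmarked* if no block marks $(v,z_v)$ for any $v\in e$. There are more than $(q/2)^r$ such types, and hence more than $2^{-r}kq^r$ targets of these types. We bound their number from above by splitting them into three classes.

*Targets in blocks with $\zeta_U>1/4$.* There are at most $4\zeta\le8|V|pq$ such blocks. Together they contain at most $8p|V||E|\,kq^r\le2^{-r-1}kq^r$ targets.

*Stray targets.* There are at most $qk\le G^2kq^{r-1}$ of these.

*Non-stray targets in blocks with $\zeta_U\le1/4$.* Consider such a target, of unmarked type $(e,z)$, in block $U$. All sensors that can sense it lie in $Z_U$, so
$$1=\mathbb E\Big[\mathbf 1_{Z_U}\prod_{v\in e}\frac{\xi_{v,z_v}}p\Big]=\zeta_U+\sum_{\emptyset\ne S\subseteq e}\beta_U(S,z|_S).$$
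The assignments that are not large contribute less than $1/4$ to the sum. So the large ones contribute more than $1/2$.

If the large assignments in this sum involved only one vertex $v$, then $U$ would mark $(v,z_v)$. Hence some one or two of them together fix at least two coordinates of $z$. For a given block, this leaves at most $G^2q^{r-2}$ possibilities for $z$. Over all $q$ blocks, this class contains at most $G^2kq^{r-1}$ targets.

The three classes contain at most $2^{-r-1}kq^r+2G^2kq^{r-1}=2^{-r}kq^r$ targets in total, a contradiction. ∎

The hardness does not stem from the difficulty of evaluating an ordering, since Theorem 2 estimates $c(\sigma)$ within a constant factor. Lemma 6 also yields algorithms for `Blue`.

**Proposition 8.** *Blue Leader Stackelberg Equilibrium has*

1. *a $2H_{\tau+1}$-approximation for arbitrary values, running in time $n^{\tau+1}$ times a polynomial in the input size, and*
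2. *a polynomial-time $O(n^{1/4+\varepsilon})$-approximation for unit values and arbitrary $\tau$, for every fixed $\varepsilon>0$.*

*Proof.* Consider the set cover instance whose sets are all sets $U$ of at most $L$ targets, with cost $\mathrm{rk}(U)$. By Lemma 6(2), its optimum is at most $2c^*$. Since $\mathrm{rk}$ is monotone, any cover can be made disjoint at no extra cost. By Lemma 6(1), it then yields an ordering whose loss is at most that cost. The greedy algorithm for set cover has ratio $H_L$ on sets of size at most $L$ [9], which proves the first part.

For the second part, recall that the greedy algorithm has ratio $\gamma H_n$ if each step minimizes $\mathrm{rk}(U)/|U|$ within a factor $\gamma$, over nonempty sets $U$ of at most $L$ uncovered targets. Let $\mathcal S(U)$ be the set of sensors that can sense some target in $U$. For unit values, Kőnig's theorem gives
$$\mathrm{rk}(U)=\min_{U'\subseteq U}\big(|\mathcal S(U')|+|U\setminus U'|\big).$$
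The best ratio is therefore the minimum of $1$ and of $|\mathcal S(U')|/|U'|$ over the same family of sets. Any singleton has ratio at most $1$. For each size of $U'$, minimizing $|\mathcal S(U')|$ is an instance of Minimum $k$-Union, the problem of choosing a prescribed number of given sets with the smallest union. For at most $n$ given sets, this problem has an $O(n^{1/4+\varepsilon/2})$-approximation [8]. Trying all sizes proves the second part. ∎

## 5 Approximation under Non-Coordinated Sensing

Boehmer et al. [4] also study sensors that stand in a fixed order and act greedily. Each target is sensed by the first sensor that can sense it and has not sensed any of the $\tau$ preceding targets. Let $g(\sigma)$ be the value sensed in this way. Best Blue Response asks for an ordering that minimizes $g(\sigma)$.

**Corollary 9.** *Consider minimizing $g(\sigma)$ with unit values. If $\tau$ is part of the input, there is no polynomial-time constant-factor approximation unless P = NP. There are polynomial-time approximations with ratio $4H_{\tau+1}$ for every fixed $\tau$, and with ratio $O(n^{1/4+\varepsilon})$ for arbitrary $\tau$ and fixed $\varepsilon>0$.*

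*Proof.* By Theorem 7 and Proposition 8, it suffices to show $g(\sigma)\le c(\sigma)\le2g(\sigma)$ for every $\sigma$. The first inequality holds because the greedy plan is valid.

For the second, fix an optimal plan. Suppose it assigns a target $t$ to a sensor $s$, while the greedy plan leaves $t$ unsensed. Then $s$ greedily sensed some target $t'$ among the $\tau$ targets preceding $t$. Charge $t$ to $t'$. The optimal plan gives $s$ at most one of the $\tau$ targets following $t'$, so each $t'$ is charged at most once. ∎

## 6 Conclusion

We showed that `Red` can beat the ratio $1-1/e$ in polynomial time, both in ESGs and under arbitrary recharging times. Unless P = NP, `Blue` cannot approximate its loss within any constant factor when the recharging time is unbounded.

We have not determined the exact thresholds. For `Red`, Theorem 2 and Proposition 1 leave a gap, and the running time of the local search has an exponent that grows rapidly as $\varepsilon$ shrinks. The worst-case ratio between the best plan and (LP) lies between $0.64$ and the bound $6/7$ from [11]. For `Blue`, it is open whether a ratio independent of $\tau$ can be achieved in time that is polynomial for each fixed $\tau$.

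## References

[1] E. M. Arkin and E. B. Silverberg. Scheduling jobs with fixed start and end times. *Discrete Applied Mathematics*, 1987.

[2] R. Bhatia, J. Chuzhoy, A. Freund, and J. Naor. Algorithmic aspects of bandwidth trading. *ICALP*, 2003; *ACM Transactions on Algorithms*, 2007.

[3] A. Armbruster, F. Grandoni, A. Tinguely, and A. Wiese. Improved approximation algorithms for non-preemptive throughput maximization. arXiv:2603.29451.

[4] N. Boehmer, M. Han, H. Xu, and M. Tambe. Escape sensing games: Detection-vs-evasion in security applications. arXiv:2407.20981.

[5] M. Braverman, M. Derakhshan, T. Pollner, A. Saberi, and D. Wajc. New philosopher inequalities for online Bayesian matching, via pivotal sampling. *SODA*, 2025.

[6] Y. Cheng. Achieving $1-1/e$ in online matching with unit-capacity reusable resources. arXiv:2611.40846.

[7] M. Cherniavskii, M. Koshelev, A. Kupavskii, S. Moiseev, F. Ozhegov, and A. Shekhovtsov. A $(12/11+\varepsilon)$-approximation for nonpreemptive throughput maximization. arXiv:2611.24201.

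[8] E. Chlamtáč, M. Dinitz, and Y. Makarychev. Minimizing the union: Tight approximations for small set bipartite vertex expansion. *SODA*, 2017.

[9] V. Chvátal. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research*, 1979.

[10] M. Cygan, F. Grandoni, and M. Mastrolilli. How to sell hyperedges: The hypermatching assignment problem. *SODA*, 2013.

[11] S. Delong, A. Farhadi, R. Niazadeh, B. Sivan, and R. Udwani. Online bipartite matching with reusable resources. arXiv:2110.07084.

[12] I. Dinur, V. Guruswami, S. Khot, and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM Journal on Computing*, 2005.

[13] U. Feige and J. Vondrák. Approximation algorithms for allocation problems: Improving the factor of $1-1/e$. *FOCS*, 2006.

[14] L. Fleischer, M. X. Goemans, V. S. Mirrokni, and M. Sviridenko. Tight approximation algorithms for maximum separable assignment problems. *Mathematics of Operations Research*, 2011.

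[15] C. A. J. Hurkens and A. Schrijver. On the size of systems of sets every $t$ of which have an SDR, with an application to the worst-case ratio of heuristics for packing problems. *SIAM Journal on Discrete Mathematics*, 1989.

[16] R. M. Karp, U. V. Vazirani, and V. V. Vazirani. An optimal algorithm for on-line bipartite matching. *STOC*, 1990.

[17] J. K. Lenstra, D. B. Shmoys, and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming*, 1990.

[18] J. Naor, A. Srinivasan, and D. Wajc. Online dependent rounding schemes for bipartite matchings, with applications. arXiv:2301.08680.

[19] C. Papadimitriou, T. Pollner, A. Saberi, and D. Wajc. Online stochastic max-weight bipartite matching: Beyond prophet inequalities. *EC*, 2021.

[20] E. Petrank. The hardness of approximation: Gap location. *Computational Complexity*, 1994.

[21] J. Blikstad, O. Svensson, R. Vintan, and D. Wajc. Online edge coloring is (nearly) as easy as offline. *STOC*, 2024.

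[22] A. Srinivasan. Distributions on level-sets with applications to approximation algorithms. *FOCS*, 2001.

[23] M. Sviridenko and J. Ward. Large neighborhood local search for the maximum set packing problem. arXiv:1302.4347.

[24] T. Thiery and J. Ward. An improved approximation for maximum weighted $k$-set packing. arXiv:2301.07537.

[25] M. Tambe. *Security and Game Theory: Algorithms, Deployed Systems, Lessons Learned*. Cambridge University Press, 2011.
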